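# Clipped Heavy-Tailed SGD with Normalized Momentum: Gibbs Law and Global Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heavy-tailed gradient noise is known to rank local minima by their width. Wang and Rhee showed that clipping such noise confines SGD to the widest minima, and proposed combining this mechanism with other first-order methods. We ask which minima are selected when the same clipped gradients pass through a momentum buffer and the step is normalized. Width then disappears from the leading-order answer. The long-run law satisfies a large deviation principle with rate function $f-\min f$ at an explicit temperature, and escape times obey an Arrhenius law. The last iterate is nearly globally optimal after a number of steps that is sharp on the logarithmic scale. The results allow skewed, state-dependent noise and non-isolated critical points. They hold for every norm, and so cover Signum and Muon with clipping in the matching norm.

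## 1 Introduction

On a nonconvex loss, the noise in a stochastic gradient method helps decide which minimum is returned. Isotropic Gaussian noise measures a basin by its depth. Heavy-tailed noise crosses barriers by jumping, and measures a basin by its width. Wang and Rhee [1] proved a strong form of the second statement for clipped SGD,

$$X_n=X_{n-1}-\eta\,\varphi_c(g_n),\qquad \varphi_c(g)=g\min\{1,c/\|g\|\}. \tag{1.1}$$

Here $g_n$ is an unbiased estimate of $\nabla f(X_{n-1})$ with tail index $\alpha>1$, and $b=\eta c$ is fixed as $\eta\downarrow0$. Leaving the $i$-th basin takes about $\eta^{-1-(\alpha-1)\mathcal J_b(i)}$ steps, where $\mathcal J_b(i)$ is the number of jumps of size $b$ needed to get out. Under an irreducibility condition, only the basins with the largest $\mathcal J_b(i)$ survive in the limit. This number depends only on the oriented orbits of the gradient flow, so it cannot tell a low minimum from a high one.

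Wang and Rhee also suggest using clipped heavy-tailed gradients with other optimizers. In their Adam experiment, however, the heavy-tailed step acts directly on the weights and never enters the momentum buffer. This raises a question: *what do truncated heavy tails select when they are passed through the optimizer?* We answer it for

$$M_n=\beta M_{n-1}+(1-\beta)\varphi_c(g_n),\qquad X_n=X_{n-1}-\eta\,\psi(M_n), \tag{1.2}$$

where $\psi(v)$ is a subgradient at $v$ of the norm used for clipping. This is Algorithm 1 of Cutkosky and Mehta [7]. The Euclidean norm gives $\psi(v)=v/\|v\|$, the $\ell_1$ norm gives Signum [8], and the nuclear norm gives Muon [9] with exact orthogonalization. Put

$$p=\frac{(\alpha-1)\log c}{\eta c}. \tag{1.3}$$

Our contributions are as follows.

- **Characterization of the global dynamics.** When $\eta\le1-\beta\ll1/c\ll1$, the long-run law of $X_n$ is $e^{-p(f-\min f)}$ to logarithmic accuracy (Theorem 3.1). Leaving a well of depth $D$ takes $e^{p(D+o(1))}$ steps (Theorem 3.2). The noise enters these formulas only through $\alpha$.
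- **Control of the last iterate.** Recursion (1.2) finds the global minimum without function values or added Gaussian noise, and we determine the exponent of the time it needs (Theorem 3.3). In the scaling of [1], this time is polynomial in $1/\eta$. On the same loss and with the same clipped oracle, (1.1) and (1.2) can select different minima (Section 4).

### 1.1 Overview of the paper

The following heuristic explains the result. In the time $t=\eta n$, the rescaled momentum $V=\eta M/(1-\beta)$ approximately follows

$$\dot X=-\psi(V),\qquad \dot V=\nabla f(X)-\tfrac{1-\beta}{\eta}V .$$

The energy $f(X)+\|V\|$ decreases along this flow. A clipped gradient moves $V$ by at most $b$, so it raises the energy by at most $b$, wherever it occurs. Climbing a barrier of height $D$ therefore needs about $D/b$ large gradients.

That many also suffice. Because the step is normalized, a tiny momentum moves $X$ at full speed, so turning and friction cost almost nothing. The large gradients need only cancel $\nabla f$, and along a steepest-ascent path the total to be cancelled is the height gained. They must arrive about once in every $c$ steps, at a cost of $c\cdot c^{-\alpha}=e^{-pb}$ each. The total cost is $e^{-pD}$.

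Two difficulties remain. First, $\psi$ is discontinuous, so the contribution of small noise to the energy is not a martingale. We handle this by comparing the momentum with its value a short time earlier. Second, the chain is not reversible, and we cannot prescribe where it falls after crossing a pass. We show instead that every partition of the critical components can be crossed, in each direction, at the height of its lowest pass. A flux argument turns this into the Gibbs law.

### 1.2 Comparison to Related Works

The closest results are the exit and metastability theorems for truncated heavy tails [1–4]. They use a Lipschitz drift and a fixed $b$, and the global theorem of [1] also requires a nonsingular noise coefficient. In (1.2) the drift is discontinuous and the noise enters through the momentum alone. We need no irreducibility assumption and exclude no exceptional thresholds. On the other hand, we obtain exponents, whereas [1–4] also obtain prefactors. The dependence of exit times on width goes back to [5], and persists even for exponentially light jumps [6]. Large deviations for i.i.d. sums with many truncated terms are studied in [21].

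For normalized and sign-based momentum under heavy tails, the nonconvex guarantees in [7, 10, 11] concern approximate stationarity. They do not identify the minimum selected. Şimşekli et al. [12] make a Gibbs measure exactly invariant for a kinetic equation with additive symmetric stable noise, by designing the friction or kinetic energy from the noise law. They also point out a resemblance to clipping. Pavlyukevich [13] searches for global minima by making the stability index depend on the loss. Here the algorithm is a standard one and uses no knowledge of the noise.

For SGD with light tails, Azizian et al. [14] obtain a Gibbs-type long-run law whose energy depends on the noise as well as on $f$. Its ground state need not minimize $f$. In Theorem 3.1 the energy is $f$ itself, even when the noise is anisotropic and varies with the state.

Our proofs use several existing ideas. Lyapunov functions of the form loss plus convex kinetic energy appear in [17, 18]. The chain of visits to critical sets is due to Freidlin and Wentzell [15], and the critical depth is Hajek's [16]. The functional $\int\|\nabla f\|$ is a version of the Agmon length [19]. Balance across cuts replaces symmetry in the consensus theory of [20].

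Section 2 gives the setting, Section 3 the results, and Section 4 an example. The appendices contain the proofs.

## 2 Notations and Problem Settings

Fix any norm $\|\cdot\|$ on $\mathbb R^d$ for gradients and momenta. Distances between positions are measured in the dual norm $\|\cdot\|_*$. Fix a measurable map $\psi$ with $\|\psi(v)\|_*\le1$ and $\langle\psi(v),v\rangle=\|v\|$. Write $[K]=\{1,\dots,K\}$.

**Assumption 1 (Landscape).**

1. $\nabla f$ is $L$-Lipschitz and $\|\nabla f\|\le G$.
2. As $x\to\infty$, we have $f(x)\to\infty$ and $\liminf\|\nabla f(x)\|>0$.
3. The critical set is a disjoint union of nonempty compact sets $\mathcal C_1,\dots,\mathcal C_K$. Any two points of $\mathcal C_i$ are joined by a rectifiable curve in $\mathcal C_i$.

Given the second condition, the third holds if $f$ is Morse or real-analytic. It makes $f$ equal to a constant $f_i$ on $\mathcal C_i$. **We normalize $\min f=0$.**

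**Assumption 2 (Heavy-tailed noise).** We have $g_n=\nabla f(X_{n-1})+\zeta_n$. Given the past, $\zeta_n$ has a law $Q_{X_{n-1}}$ with mean zero. For some $\alpha>1$, every compact set $\mathcal K$, and every nonempty open cone $\Lambda$, as $r\to\infty$,

$$\sup_xQ_x(\|\zeta\|>r)\le r^{-\alpha+o(1)},\qquad \inf_{x\in\mathcal K}Q_x(\|\zeta\|>r,\ \zeta\in\Lambda)\ge r^{-\alpha-o(1)}.$$

This includes the regularly varying noise $\sigma(x)Z$ of [1] when $\sigma$ is bounded.

Set $h=1-\beta$, $b=\eta c$ and $\theta=\eta/h$. Unless stated otherwise, limits are taken as

$$c\to\infty,\qquad hc\to0,\qquad 0<\eta\le h. \tag{2.1}$$

A statement holds *eventually* if it holds whenever $c$ is large enough, $hc$ is small enough, and $\eta\le h$. Such a statement covers the scaling of [1], with $h=\eta$ and a small fixed $b$. It also covers suitable fixed $c$ and $\beta$ with an arbitrarily small learning rate. In the limit (2.1),

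$$p\ge\theta p\to\infty,\qquad 1/(hc)=o(\theta p),\qquad 1/b=o(p),\qquad \log(1/\eta)=o(p). \tag{2.2}$$

Write $Y_n=(X_n,M_n)$, and let $\mathbf P_y$ denote its law when $Y_0=y$. The *energy* is

$$H(x,v)=f(x)+\theta\|v\|,\qquad H_n=H(Y_n).$$

Let $\Phi_{ij}$ be the infimum, over continuous curves from $\mathcal C_i$ to $\mathcal C_j$, of the maximum of $f$ along the curve. Then $\Phi$ is symmetric, $\Phi_{ii}=f_i$, and $\Phi_{ik}\le\max\{\Phi_{ij},\Phi_{jk}\}$. For sets of indices, $\Phi(S,B)=\min_{i\in S,j\in B}\Phi_{ij}$. When $f_i>0$, the *depth* of $\mathcal C_i$ is

$$D_i=\min\{\Phi_{ij}:f_j<f_i\}-f_i .$$

Let $D$ be the largest depth, with $D=0$ if all $f_i$ vanish. Put $B_0=\{j:f_j=0\}$. Passing repeatedly to a lower component gives

$$\Phi(i,B_0)\le f_i+D\qquad\text{for all }i. \tag{2.3}$$

## 3 Main Results

Assumptions 1 and 2 are in force throughout, and $X_n$ follows (1.2).

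### 3.1 Characterization of the Global Dynamics

For a Borel set $A\subseteq\mathbb R^d$, define

$$\underline\pi(A)=\inf_y\liminf_{n\to\infty}\frac1n\sum_{k=1}^n\mathbf P_y(X_k\in A),\qquad \overline\pi(A)=\sup_y\limsup_{n\to\infty}\mathbf P_y(X_n\in A).$$

By Fatou's lemma, the position marginal of any stationary law lies between these two quantities.

**Theorem 3.1 (Gibbs law).** *For every Borel set $A$, in the limit (2.1),*

$$-\inf_{A^\circ}f\le\liminf\frac1p\log\underline\pi(A)\le\limsup\frac1p\log\overline\pi(A)\le-\inf_Af .$$

Thus a global minimum, however narrow, dominates every higher minimum, however wide. The next theorem shows that $D_i/b$ takes over the role of the jump count $\mathcal J_b(i)$.

**Theorem 3.2 (Arrhenius law).** *Let $f_i>0$, $X_0\in\mathcal C_i$ and $M_0=0$. Put $\tau_i=\min\{n:f(X_n)<f_i\}$. In the limit (2.1),*

$$p^{-1}\log\tau_i\to D_i\quad\text{in probability}.$$

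### 3.2 Control of the Last Iterate

**Theorem 3.3 (Global minimization).** *For all $u,\epsilon>0$ there is $C_\epsilon<\infty$ such that, eventually, for every initial state $y$,*

$$\mathbf P_y\big(f(X_n)\ge u\big)\le e^{-p(u-\epsilon)}\qquad\text{for all }n\ge e^{p(D+\epsilon)}+C_\epsilon H(y)/\eta .$$

By Theorem 3.2, the constant $D$ cannot be lowered. In the scaling of [1], the bounds become polynomial.

**Corollary 3.4.** *Given $u,\epsilon>0$, fix $b>0$ small enough, and take $\beta=1-\eta$ and $c=b/\eta$. For each initial state and all small $\eta$,*

$$\mathbf P\big(f(X_n)\ge u\big)\le\eta^{(\alpha-1)(u-\epsilon)/b}\qquad\text{for all }n\ge\eta^{-(\alpha-1)(D+\epsilon)/b}.$$

*Proof.* Here $hc=b$ and $e^p=(b/\eta)^{(\alpha-1)/b}$. Apply Theorem 3.3 with $\epsilon/2$. The term of order $1/\eta$ is absorbed when $b<(\alpha-1)\epsilon$. ∎

**Remark.** The thresholds hidden in "eventually" depend on the landscape, the dimension and the noise. The time exponent is that of simulated annealing at temperature $1/p$, and we claim no speedup over annealing. The proofs require the clipping norm to be the norm that defines $\psi$. They do not cover Signum with Euclidean clipping, or Adam.

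## 4 An Example in $\mathbb R^1$

Let $f'$ interpolate linearly between the points

$$(-5,-1),\ (-4,0),\ (-2,\tfrac12),\ (0,0),\ (\tfrac12,-4),\ (1,0),\ (2,1),$$

and be constant outside $[-5,2]$. Then $f(-4)=1$, $f(0)=2$ and $f(1)=0$. The local minimum at $-4$ lies at distance $4$ from the barrier, and the global minimum at $1$ lies at distance $1$. Take symmetric Pareto noise and a small $b$ with $4/b\notin\mathbb N$.

By [1, 2], clipped SGD spends asymptotically all of its time near $-4$ over horizons of order $\eta^{-1-(\alpha-1)\lceil4/b\rceil}$.

Now give the same clipped oracle to (1.2), with $\beta=1-\eta$. Here $D=1$. By Corollary 3.4, at any time beyond $\eta^{-(\alpha-1)(1+\epsilon)/b}$ the iterate is near $1$ with probability tending to one. Normalized momentum has reversed the selection.

---

Appendix A bounds the probability of gaining energy. Appendix B constructs trajectories that attain this bound. Appendix C compares the numbers of visits to different critical components, and Appendix D proves the theorems.

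## A Energy Estimates

Here $C$ denotes constants depending only on $f$, the norm and the noise. Put $U_k=\varphi_c(g_k)-\nabla f(X_{k-1})$. For $j\le k$,

$$M_k=\beta^{k-j}M_j+h\sum_{i=j+1}^k\beta^{k-i}\big(\nabla f(X_{i-1})+U_i\big). \tag{A.1}$$

Given $\epsilon\in(0,\frac12]$, choose $\rho>0$ so small that, with $r=c^{1-\rho}$, eventually

$$\sup_xQ_x(\|\zeta\|>r)\le c^{-1-(1-\epsilon/2)(\alpha-1)}. \tag{A.2}$$

Call step $k$ a *jump* if $\|\zeta_k\|>r$. We always have $\|U_k\|\le c+G$. Eventually $r+G\le c$, so $U_k=\zeta_k$ at every step that is not a jump. The *small-noise oscillation* over $N$ steps is

$$\kappa_N=\max_{0\le m\le n\le N}\Big\|\sum_{k=m+1}^n\zeta_k\mathbf 1\{\|\zeta_k\|\le r\}\Big\|.$$

Fix $q\in(1,\alpha\wedge2)$. The $q$-th moments of the noise are uniformly bounded. For $\|e\|_*\le1$, the variable $W=r^{-1}\langle e,\zeta_k\rangle\mathbf 1\{\|\zeta_k\|\le r\}$ satisfies $|W|\le1$. Its conditional mean and second moment are $O(r^{-q})$, so its conditional exponential moment is at most $\exp(Cr^{-q})$. The maximal inequality for nonnegative supermartingales, applied to each vector of a basis and its negative, gives

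$$\mathbf P_y\big(\kappa_N>C(Nr^{1-q}+t)\big)\le2d\,e^{-t/r}\qquad(t\ge0). \tag{A.3}$$

The *cost* $\Xi$ of an interval of times is the least number such that, for all $m\le n$ in the interval,

$$\Big\|h\sum_{k=m+1}^nU_k\Big\|\le\Xi,\qquad \frac{H_n-H_m}{\theta}+\frac h2\sum_{k=m+1}^n(1\wedge\|M_k\|)\le\Xi. \tag{A.4}$$

**Lemma A.1.** *Fix $\epsilon\in(0,\frac12]$. Eventually, for all $y$ and $N\le1/h$, the cost of $[0,N]$ satisfies $\mathbf E_y\,e^{(1-\epsilon)\theta p\,\Xi}\le e^{\epsilon\theta p}$.*

*Proof.* Fix a small $s_0>0$, and choose an integer $l$ with $s=lh\in[s_0,2s_0]$. Let $J_k$ be $h(c+G)$ times the number of jumps up to step $k$. Put $z_k=\|M_k\|-J_k$ and $F_k=f(X_k)/\theta$.

The weights in (A.1) increase to $1$. By summation by parts, the terms $U_i$ at non-jump steps therefore contribute at most $h\kappa_N$ in norm. Hence

$$z_k\le z_j+Gs+h\kappa_N\qquad(0\le k-j\le l). \tag{A.5}$$

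Since $\eta\le h\le s$ and $\nabla f$ is bounded and Lipschitz,

$$h\sum_{i=k-l+1}^k\beta^{k-i}\nabla f(X_{i-1})=s\nabla f(X_k)+O(s^2),$$

$$l(F_k-F_{k-1})=-s\langle\psi(M_k),\nabla f(X_k)\rangle+O(s^2).$$

Take $j=k-l$ in (A.1) and pair it with $\psi(M_k)$. Using $\beta^l\le1-s/2$, we obtain

$$z_k-z_{k-l}+l(F_k-F_{k-1})+\tfrac s2\|M_{k-l}\|\le h\kappa_N+Cs^2 .$$

For $n\ge m+l$, sum over $m+l<k\le n$ and divide by $l$:

$$\frac1l\sum_{k=n-l+1}^nz_k-\frac1l\sum_{k=m+1}^{m+l}z_k+F_n-F_{m+l}+\frac h2\sum_{k=m+1}^{n-l}\|M_k\|\le\frac{h\kappa_N}s+Cs .$$

By (A.5), replacing the two averages by $z_n$ and $z_m$ costs at most $2(Gs+h\kappa_N)$. Replacing $F_{m+l}$ by $F_m$ costs at most $Gs$. The last $l$ terms of the sum in the second inequality of (A.4) contribute at most $s/2$. When $n<m+l$, we use (A.5) directly. The first expression in (A.4) is at most $J_N+h\kappa_N$. Altogether,

$$\Xi\le J_N+3h\kappa_N/s+Cs. \tag{A.6}$$

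Since $\theta p\,hc=(\alpha-1)\log c$, each jump multiplies $e^{(1-\epsilon/2)\theta pJ_k}$ by at most $2c^{(1-\epsilon/2)(\alpha-1)}$. Thus (A.2) and (2.2) give

$$\mathbf E_y\,e^{(1-\epsilon/2)\theta pJ_N}\le(1+2/c)^{1/h}=e^{o(\theta p)}.$$

Also $\theta p\,hr\to0$ and $hNr^{1-q}\to0$. By (A.3), $\mathbf E_y\,e^{R\theta p\,h\kappa_N}\le e^{o(\theta p)}$ for every fixed $R$. Apply Hölder's inequality to (A.6), with $s_0$ small enough. ∎

Cutting a longer interval into blocks of $\lfloor1/h\rfloor$ steps and using the Markov property, we deduce

$$\mathbf E_y\exp\Big((1-\epsilon)p\max_{n\le T/\eta}(H_n-H_0)\Big)\le e^{\epsilon p(2T+1)}\qquad(T>0). \tag{A.7}$$

For $\delta>0$, let

$$\mathcal N_i=\{(x,v):\operatorname{dist}(x,\mathcal C_i)<\delta,\ \|v\|<\delta\},\qquad \mathcal N=\textstyle\bigcup_i\mathcal N_i .$$

**Lemma A.2.** *For each $\delta>0$ there is $a>0$ such that, eventually, for all $y$ and $n$,*

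$$\mathbf P_y(Y_k\notin\mathcal N\text{ for all }k\le n)\le\exp\big(-p\,(a\eta n-1-H(y)/2)\big).$$

*Proof.* There is $\delta'>0$ such that $\|\nabla f\|\ge\delta'$ at distance at least $\delta$ from the critical set. Take $s=lh\in[s_0,2s_0]$, with $s_0$ small in terms of $\delta$ and $\delta'$. Consider a block of $3l$ steps spent outside $\mathcal N$. Let $\Xi$ be its cost, and let $\Sigma=h\sum(1\wedge\|M_k\|)$, summed over its steps. We claim that $\Sigma+\Xi\ge s^3$.

Suppose not. Then $\|M_j\|<s^2<\delta$ at one of the first $l$ steps, so $\|\nabla f(X_j)\|\ge\delta'$. For later $k$ in the block,

$$M_k=M_j+h\sum_{i=j+1}^k\big(\nabla f(X_{i-1})-M_{i-1}\big)+O(s^3).$$

This first gives $\max_{k\ge j}\|M_k\|=O(s)$, and then $M_k=(k-j)h\nabla f(X_j)+O(s^2)$. Hence $\|M_k\|\ge s\delta'/2$ during the last $l$ steps. It follows that $\Sigma\ge s^2\delta'/2>s^3$, a contradiction.

Now suppose that the first $N=\lfloor n/(3l)\rfloor$ blocks avoid $\mathcal N$. By (A.4) and $H\ge0$, their total $\Sigma$ is at most $2H(y)/\theta+2\sum\Xi$. The claim therefore gives

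$$\sum\Xi\ge Ns_0^3/3-H(y)/\theta .$$

Lemma A.1 with $\epsilon=s_0^3/12$ gives $\mathbf E_y\exp(\frac12\theta p\sum\Xi)\le\exp(N\theta ps_0^3/12)$. By Markov's inequality, the probability in question is at most $\exp(-N\theta ps_0^3/12+pH(y)/2)$. Finally, $N\theta\ge\eta n/(6s_0)-1$. ∎

## B Steering and the Geometry of Sublevel Sets

A *path* is a Lipschitz map $\xi:[0,T]\to\mathbb R^d$ with $\|\dot\xi\|_*\le1$. Its *action* is

$$\mathcal A(\xi)=\int_0^T\|\nabla f(\xi(t))\|\,dt .$$

**Lemma B.1.** *Fix $T\ge1$, $\epsilon>0$ and a compact set $\mathcal K$, and put $n=\lceil T/\eta\rceil$. Eventually, for every path $\xi$ on $[0,T]$ with $\xi(0)=x\in\mathcal K$ and every $\|v\|\le1$,*

$$\mathbf P_{(x,v)}\big(\|X_n-\xi(T)\|_*<\epsilon,\ \|M_n\|<\epsilon\big)\ge e^{-p(\mathcal A(\xi)+\|v\|+\epsilon)}.$$

*Proof.* Let $\omega>0$ be small. Constants $C$ may now depend on $T$, but not on $\omega$ or $\xi$.

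**Step 1: a target momentum.** A norm is differentiable almost everywhere. By homogeneity, its unit sphere has a finite $\omega$-net $\{e_j\}$ consisting of points of differentiability. For each unit vector $e$, we have $\max_j\langle\psi(e_j),e\rangle\ge1-\omega$. So the convex hull of the $\psi(e_j)$ contains the dual ball of radius $1-\omega$.

Divide $[0,T]$ into $\lceil T/\omega\rceil$ equal intervals. On each one, write $-(1-\omega)$ times the mean velocity of $\xi$ as a convex combination of the $\psi(e_j)$, and subdivide the interval according to the weights. This gives a step function $e(t)$ with values in the net such that

$$\sup_{t\le T}\Big\|x-\int_0^t\psi(e(s))\,ds-\xi(t)\Big\|_*\le C\omega. \tag{B.1}$$

It has at most $N_\omega$ discontinuities, where $N_\omega$ does not depend on $\xi$. Put $w(t)=\omega e(t)/(N_\omega+1)$, extended as a constant after $T$. Then $\|w\|\le\omega$, and the total variation of $w$ is at most $2\omega$. The subdifferential of the norm is upper semicontinuous, and is a singleton at each of the finitely many possible values of $w$. Hence, eventually,

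$$\|v'-w(t)\|\le2hc\quad\Longrightarrow\quad\|\psi(v')-\psi(e(t))\|_*\le\omega. \tag{B.2}$$

**Step 2: prescribing the noise.** Define jumps using (A.2) with $\epsilon=\frac12$. Cut the $n$ steps into blocks of between $\omega c$ and $3\omega c$ steps. There are at most $2T/(\omega b)$ blocks. If block $k$ starts at time $n_k$, put

$$w_k=w(\eta n_k),\qquad\Delta_k=\|w_k-M_{n_k}\|.$$

Call the block *active* if $\Delta_k\ge hc$. Call it *successful* if its small-noise oscillation is at most $\omega^2c$ and the following holds:

- if it is inactive, it contains no jump;
- if it is active, it contains exactly one jump, at which $\|U-c(w_k-M_{n_k})/\Delta_k\|\le\omega c$.

We bound these probabilities conditionally on the past. By (A.3), the oscillation condition fails with probability smaller than every power of $1/c$. By (A.2), the probability of a jump tends to zero, and that of two or more jumps is $O(c^{-3(\alpha-1)/2})$. So an inactive block succeeds with probability at least $\frac12$.

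In an active block, a suitable jump occurs whenever $\|\zeta\|>2c$ and $\zeta/\|\zeta\|$ is within $\omega/2$ of the prescribed direction. Each such set of directions contains one of finitely many fixed open cones, and the iterates stay in a fixed compact set. By Assumption 2, at least one suitable jump occurs with probability at least $c^{1-\alpha-o(1)}$. Subtracting the two failure probabilities, an active block succeeds with probability at least

$$c^{-(1+\omega)(\alpha-1)}=e^{-(1+\omega)pb}.$$

**Step 3: consequences of success.** Suppose that all blocks succeed. Let $R_k$ be the sum of $\|\nabla f(X_{j-1})\|+\|M_{j-1}\|$ over the steps $j$ of block $k$. Then

$$\Delta_{k+1}\le\Delta_k-(1-\omega)hc\,\mathbf 1\{k\text{ active}\}+hR_k+\omega^2hc+\|w_{k+1}-w_k\|. \tag{B.3}$$

If $\Delta_k\le2$, then (A.1) gives $\|M\|\le3$ throughout the block, so $hR_k\le C\omega hc$. Apart from the last term of (B.3), an active block therefore decreases $\Delta$. Throughout an inactive block, $\|M-w_k\|\le2hc$. By induction, $\Delta_k\le1+3\omega\le2$ for all $k$. Moreover, $\Delta_k\le2hc+2\omega$ after the first inactive block.

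Let $N$ be the number of active blocks. Sum (B.3) and multiply by $\theta\le1$ to get

$$(1-\omega)bN\le\|v\|+\eta\sum_kR_k+C\omega. \tag{B.4}$$

In particular $N\le C/b$, so active blocks occupy at most $C\omega/\eta$ steps. Hence some block is inactive, and $\|M_n\|\le C\omega$.

Blocks containing a discontinuity of $w$ occupy $o(1/\eta)$ steps. On the other inactive blocks, (B.2) applies. Together with (B.1), this gives

$$\max_{j\le n}\|X_j-\xi(\eta j\wedge T)\|_*\le C\omega,\qquad\eta\sum_{j<n}\|M_j\|\le C\omega.$$

Substituting in (B.4), we obtain $bN\le\mathcal A(\xi)+\|v\|+C\omega$.

**Step 4: the probability of success.** Let $q_k$ be the lower bound from Step 2 for block $k$. It is known at the start of that block, so

$$\mathbf E\prod_k\frac{\mathbf 1\{k\text{ succeeds}\}}{q_k}\ge1 .$$

Step 3 bounds $\prod_kq_k^{-1}$ on the event that all blocks succeed. That event therefore has probability at least

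$$2^{-2T/(\omega b)}\exp\big(-(1+\omega)p(\mathcal A(\xi)+\|v\|+C\omega)\big).$$

Since $1/b=o(p)$ and $\mathcal A(\xi)\le GT$, a small enough $\omega$ proves the lemma. ∎

**Lemma B.2.** *For every $x$ and $\epsilon>0$, there are an index $i$ and a path from $\mathcal C_i$ to $x$ with action at most $f(x)-f_i+\epsilon$, along which $f\le f(x)+\epsilon$.*

*Proof.* Start at $x_0=x$. While $\|\nabla f(x_k)\|\ge\omega$, move with velocity $-\psi(\nabla f(x_k))$ for time $\omega^2/L$, and call the endpoint $x_{k+1}$. On this segment $\|\nabla f-\nabla f(x_k)\|\le\omega\|\nabla f(x_k)\|$, so

$$-\frac{df}{dt}\ge(1-\omega)\|\nabla f(x_k)\|\ge\frac{1-\omega}{1+\omega}\|\nabla f\|.$$

Since $f\ge0$, the procedure stops. As $\omega\to0$, the distance from its endpoint to the critical set tends to zero. Append a segment to a nearest critical point, reverse the path, and take $\omega$ small. ∎

The next lemma is our substitute for reversibility.

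**Lemma B.3.** *Let $\emptyset\ne S\subsetneq[K]$, $E=\Phi(S,S^c)$ and $\epsilon>0$. There are $i\in S$ and a path starting in $\mathcal C_i$, with action at most $E-f_i+\epsilon$, that ends either*

*(a) in some $\mathcal C_j$ with $j\notin S$, or*

*(b) in a component of $\{f<E\}$ that meets no $\mathcal C_l$ with $l\in S$.*

*Proof.* Every component $O$ of $\{f<E\}$ is bounded and contains a local minimizer, hence a whole $\mathcal C_l$. So there are finitely many components. If $\mathcal C_i,\mathcal C_j\subseteq O$, then $\Phi_{ij}<E$. Thus the indices represented in $O$ lie all in $S$ or all in $S^c$.

Let $F_S$ be the union of the closures of the components of the first kind and of the sets $\mathcal C_i$ with $i\in S$ and $f_i=E$. Define $F_{S^c}$ likewise. These two compact sets cover $\{f\le E\}$, because a point at level $E$ outside the closure of $\{f<E\}$ is a local minimizer.

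They also intersect. Otherwise they would have disjoint open neighborhoods, whose union would contain $\{f\le E+\omega\}$ for some $\omega>0$ by compactness. This contradicts $\Phi(S,S^c)=E$.

Take $x\in F_S\cap F_{S^c}$. If $x\in\mathcal C_i$ with $i\in S$, start the path at $x$. Otherwise $x\in\overline O$ for a component $O$ of the first kind. Apply Lemma B.2 to a point $x'\in O$ close to $x$, with a tolerance below both $\epsilon/2$ and $E-f(x')$. The resulting path stays in $O$, so its starting index lies in $S$. Append the segment from $x'$ to $x$.

Since $x\in F_{S^c}$, either (a) holds at $x$, or one more arbitrarily short segment gives (b). ∎

## C Visits to the Critical Components

Fix $\epsilon\in(0,1)$. For every nonempty proper $S\subset[K]$, fix a path $\xi_S$ from Lemma B.3, with starting index $i(S)$. Choose $\delta>0$ so small that:

- the sets $\mathcal N_i$ are disjoint and $(2G+1)\delta\le\epsilon$;
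- each endpoint of type (b) satisfies $f\le\Phi(S,S^c)-(2G+3)\delta$.

There is $T\ge1$ such that every point within $\delta$ of $\mathcal C_{i(S)}$ is joined to the endpoint of $\xi_S$ by a path of duration $T$ and action at most $\mathcal A(\xi_S)+2G\delta$. Indeed, move first to a point of a fixed finite $\delta$-net of $\mathcal C_{i(S)}$. Then travel and wait inside $\mathcal C_{i(S)}$, which costs no action, and finally follow $\xi_S$.

Define the *sampling times*

$$\sigma_0=\min\{n\ge0:Y_n\in\mathcal N\},\qquad\sigma_{k+1}=\min\{n\ge\sigma_k+\lceil T/\eta\rceil:Y_n\in\mathcal N\}.$$

The *label* $\mathcal I_k$ is the index with $Y_{\sigma_k}\in\mathcal N_{\mathcal I_k}$. Put $\lambda=e^{\epsilon p}$.

Eventually $\eta<\delta$. Joining successive iterates by segments then shows that

$$\text{every trajectory from }\mathcal N_j\text{ to }\mathcal N_i\text{ has }\max H\ge\Phi_{ij}-\epsilon. \tag{C.1}$$

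**Lemma C.1.** *Fix a level $E$. Eventually, for all $j$ and $y\in\mathcal N_j$:*

1. *$\mathbf P_y(\sigma_1\ge l)\le e^{-\sqrt l}$ for $l\ge\lambda$. In particular, $\mathbf E_y\sigma_1\le2\lambda$.*
2. *$\mathbf P_y(\max_{n\le\sigma_1}H_n\ge E)\le e^{-p(E-f_j-2\epsilon)}$.*
3. *If $j=i(S)$, then $\mathbf P_y(\mathcal I_1\notin S)\ge e^{-p(\Phi(S,S^c)-f_j+3\epsilon)}$.*

*Proof.* First let $y$ be any state with $H(y)\le R$, where $R$ is fixed. Let $\sigma$ be the first visit to $\mathcal N$ at or after time $\lceil T/\eta\rceil$. Apply (A.7), with tolerance $\frac12$, up to that time, and Lemma A.2 afterwards. This gives a constant $C'$ with

$$\mathbf P_y(\sigma>n)\le e^{-p(a\eta n-C')}.$$

Part 1 follows because $\eta=e^{-o(p)}$.

Given $u>0$, choose $T'$ so large that $\mathbf P_y(\sigma>T'/\eta)\le e^{-pu}$. Applying (A.7) on this horizon, with an arbitrarily small tolerance, gives

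$$\mathbf P_y\Big(\max_{n\le\sigma}H_n\ge H(y)+u\Big)\le e^{-p(u-o(1))}, \tag{C.2}$$

uniformly over $H(y)\le R$. Since $H\le f_j+\epsilon$ on $\mathcal N_j$, part 2 follows.

For part 3, put $E_S=\Phi(S,S^c)$ and apply Lemma B.1 with tolerance $\delta$. With probability at least $e^{-p(E_S-f_j+2\epsilon+\delta)}$, at time $\lceil T/\eta\rceil$ the position is within $\delta$ of the endpoint of $\xi_S$ and $\|M\|<\delta$. In case (a), this already gives $\mathcal I_1\notin S$.

In case (b), (C.2) shows that, with conditional probability at least $\frac12$, the energy gains less than $\delta$ between that time and $\sigma_1$. Then $f(X_n)\le E_S-(G+1)\delta$ throughout this period. The $\delta$-balls around these iterates all lie in the component of $\{f<E_S\}$ that contains the endpoint. Hence $\mathcal I_1\notin S$. Since $\delta<\epsilon$, part 3 follows. ∎

The labels need not form a Markov chain. The following comparison uses only the bounds of Lemma C.1.

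**Lemma C.2.** *Let $\nu$ be a random index such that $\{k<\nu\}$ is determined by the trajectory up to $\sigma_k$. Put*

$$\Gamma_i=\mathbf E_y\#\{k<\nu:\mathcal I_k=i\},\qquad\gamma_i=e^{pf_i}\Gamma_i .$$

*Eventually, for all $y,\nu,i,j$,*

$$\gamma_i\le e^{7K\epsilon p}\max\{\gamma_j,\ e^{p\Phi_{ij}}\}. \tag{C.3}$$

*If $y\in\mathcal N_j$, then $\gamma_i\le e^{7K\epsilon p}\gamma_j$.*

*Proof.* By monotone convergence, we may assume that $\nu$ is bounded. Fix a nonempty proper set $S$, and put $E=\Phi(S,S^c)$.

By Lemma C.1(3), the expected number of exits from $S$ among the first $\nu$ transitions is at least $e^{-p(E+3\epsilon)}\min_S\gamma$. By (C.1) and Lemma C.1(2), the expected number of entrances is at most $Ke^{-p(E-3\epsilon)}\max_{S^c}\gamma$. Exits exceed entrances by at most $\mathbf 1\{\mathcal I_0\in S\}$. Therefore, eventually,

$$\min_S\gamma\le e^{7\epsilon p}\max\Big\{\max_{S^c}\gamma,\ \ \mathbf P_y(\mathcal I_0\in S)\,e^{p\Phi(S,S^c)}\Big\}. \tag{C.4}$$

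Suppose that $\gamma_i>\gamma_j$, and list the indices in decreasing order of $\gamma$. Apply (C.4) successively to the initial segments $S$ that contain $i$ but not $j$. There are fewer than $K$ of them, and each has $\Phi(S,S^c)\le\Phi_{ij}$. This proves (C.3). If $y\in\mathcal N_j$, then $\mathbf P_y(\mathcal I_0\in S)=0$ for all these segments, which proves the last claim. ∎

From now on, **$C$ denotes constants depending only on $K$**. For nonempty $B\subseteq[K]$, put

$$D(B)=\max_i\big(\Phi(i,B)-f_i\big),\qquad\nu_B=\min\{k\ge0:\mathcal I_k\in B\}.$$

**Lemma C.3.** *Fix a level $E$. Eventually, for all nonempty $B$, all $j$, and all $y\in\mathcal N_j$:*

1. *$\mathbf E_y\nu_B\le e^{p(D(B)+C\epsilon)}$.*
2. *The probability that $H$ reaches $E$ by the next sampling time with label $j$ is at most $e^{-p(E-f_j-C\epsilon)}$.*

*Proof.* For part 1, take $\nu=\nu_B$. Then $\gamma$ vanishes on $B$, so (C.3) gives $\Gamma_i\le e^{p(\Phi(i,B)-f_i+7K\epsilon)}$. Sum over $i$.

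For part 2, take $\nu=\min\{k\ge1:\mathcal I_k=j\}$. Then $\Gamma_j=1$, so $\gamma_i\le e^{p(f_j+7K\epsilon)}$ for all $i$. By Lemma C.1(2), the probability is at most $\sum_i\gamma_ie^{-p(E-2\epsilon)}$. ∎

## D Proofs of Theorems 3.1–3.3

We use the construction of Appendix C. It suffices to prove each estimate with an error $C\epsilon$ in the exponent.

**Proof of Theorem 3.3.** Call a probability *negligible* if, for every fixed $R$, it is eventually at most $e^{-Rp}$, uniformly in the initial state and the times considered. Put $n_0=\lceil\lambda+H(y)/(a\eta)\rceil$. By Lemma A.2, $\mathbf P_y(\sigma_0>n_0)$ is negligible.

**Claim.** *For every nonempty $B$ there is an integer $W_B\le e^{p(D(B)+C\epsilon)}$ with the following property. For $n\ge n_0+W_B$, the window $[n-W_B,n]$ contains a sampling time with label in $B$, except with negligible probability.*

To prove the claim, let $k_B=\lceil\lambda\rceil\lceil2e^{p(D(B)+C\epsilon)}\rceil$ and $W_B=\lceil(k_B+1)\lambda\rceil$. Lemma C.3(1), Markov's inequality and the strong Markov property show that $\nu_B>k_B$ has probability at most $2^{-\lambda}$ from any state in $\mathcal N$.

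By Lemma C.1(1), the probability that some interval $[\sigma_k,\sigma_{k+1}]$ longer than $\lambda$ meets the window is at most

$$\sum_{l>\lambda}(W_B+l+1)e^{-\sqrt l},$$

which is negligible. If there is no such interval and $\sigma_0\le n_0$, the window contains the first sampling time at or after $n-W_B$ and the next $k_B$ sampling times. The claim follows.

For a fixed level $E$, let $\mathcal E_n(B,E)$ be the event that $H\ge E$ at some time between the last $B$-labelled sampling time up to $n$ and $n$ itself. Include in this event the case that there is no such sampling time. Decompose according to that last time and its label. The claim and Lemma C.3(2) give, up to a negligible term,

$$\mathbf P_y(\mathcal E_n(B,E))\le\sum_{m=n-W_B}^n\ \sum_{j\in B}\mathbf P_y(Y_m\in\mathcal N_j)\,e^{-p(E-f_j-C\epsilon)}. \tag{D.1}$$

Suppose that, for some $n_B\ge n_0$,

$$\mathbf P_y(Y_m\in\mathcal N_j)\le e^{-p(f_j-C\epsilon)}\qquad\text{for all }j\in B\text{ and }m\ge n_B. \tag{D.2}$$

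Then (D.1) yields

$$\mathbf P_y(\mathcal E_n(B,E))\le e^{-p(E-D(B)-C\epsilon)}\qquad\text{for }n\ge n_B+W_B. \tag{D.3}$$

If $B\ne[K]$, choose $i\notin B$ with $\Phi(i,B)-f_i=D(B)$. This is possible because these differences are nonnegative and vanish on $B$. By (C.1),

$$\{Y_n\in\mathcal N_i\}\subseteq\mathcal E_n\big(B,\Phi(i,B)-\epsilon\big).$$

Thus (D.3) proves (D.2) for $B\cup\{i\}$, with starting time $n_B+W_B$ and a larger $C$.

For $B=B_0$, (D.2) is trivial. After fewer than $K$ extensions we reach $B=[K]$, for which $D(B)=0$. One more use of (D.3), with $E=u$, gives

$$\mathbf P_y(f(X_n)\ge u)\le e^{-p(u-C\epsilon)}.$$

Every set used contains $B_0$, so $D(B)\le D$ by (2.3). The bound therefore holds for all $n\ge n_0+Ke^{p(D+C\epsilon)}$. ∎

**Proof of Theorem 3.1.** The upper bound follows from Theorem 3.3.

For the lower bound, fix $x\in A^\circ$ and take an index $i$ and a path from Lemma B.2. Prepend a connecting path as at the start of Appendix C. By Lemma B.1, there is $T'$ such that, eventually,

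$$\inf_{y'\in\mathcal N_i}\mathbf P_{y'}(X_{\lceil T'/\eta\rceil}\in A)\ge e^{-p(f(x)-f_i+C\epsilon)}. \tag{D.4}$$

Now fix the parameters and the initial state $y$. Apply Lemma C.2 with $\nu=\#\{k:\sigma_k\le n\}$. By Lemma C.1(1),

$$n<\mathbf E_y\sigma_\nu\le\mathbf E_y\sigma_0+2\lambda\,\mathbf E_y\nu,$$

and $\mathbf E_y\sigma_0<\infty$ by Lemma A.2. So for all large $n$, some index $l$ satisfies $\gamma_l\ge\Gamma_l\ge n/(3K\lambda)$.

Apply (C.3) to the pair $(l,i)$. The term $e^{p\Phi_{li}}$ stays bounded as $n\to\infty$, so $\gamma_i\ge ne^{-C\epsilon p}$ for large $n$. Hence

$$\sum_{m\le n}\mathbf P_y(Y_m\in\mathcal N_i)\ge\Gamma_i\ge n\,e^{-p(f_i+C\epsilon)}.$$

Together with (D.4) and the Markov property, this gives $\underline\pi(A)\ge e^{-p(f(x)+C\epsilon)}$. Let $\epsilon\downarrow0$ and optimize over $x\in A^\circ$. ∎

**Proof of Theorem 3.2.** Here $\sigma_0=0$ and $\mathcal I_0=i$. At most $n+1$ sampling times with label $i$ occur by time $n$. Lemma C.3(2) therefore gives, for every fixed $E$,

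$$\mathbf P\Big(\max_{k\le n}H_k\ge E\Big)\le(n+1)\,e^{-p(E-f_i-C\epsilon)}. \tag{D.5}$$

Put $E_i=f_i+D_i$.

*Lower bound.* If $f(X_n)<f_i$, Lemma B.2 joins $X_n$ to some $\mathcal C_j$ inside $\{f<f_i\}$. The polygon through $X_0,\dots,X_n$ must then reach level $E_i$, so $\max_{k\le n}H_k\ge E_i-\epsilon$. By (D.5) and $\tau_i\ge1$, we get $p^{-1}\log\tau_i\ge D_i-C\epsilon$ with probability tending to one.

*Upper bound.* Let $B=\{j:f_j<f_i\text{ or }\Phi_{ij}>E_i\}$. For $l\notin B$, we have $f_l\ge f_i$ and $\Phi(l,B)\le\max\{\Phi_{li},E_i\}=E_i$. Thus $D(B)\le D_i$. Lemmas C.1(1) and C.3(1) give

$$\mathbf E\sigma_{\nu_B}\le2\lambda\,\mathbf E\nu_B\le e^{p(D_i+C\epsilon)}.$$

By Markov's inequality and (D.5), with probability tending to one we have both $\sigma_{\nu_B}\le e^{p(D_i+C\epsilon)}$ and $\max_{k\le\sigma_{\nu_B}}H_k<E_i+C\epsilon$, after enlarging the constants.

Take $\epsilon$ small compared with the positive gaps among the finitely many numbers $f_j$ and $\Phi_{jl}$. By (C.1), the label $j=\mathcal I_{\nu_B}$ then satisfies $\Phi_{ij}\le E_i$. Since $j\in B$, it follows that $f_j<f_i$, and so $f(X_{\sigma_{\nu_B}})\le f_j+\epsilon<f_i$. Hence $\tau_i\le\sigma_{\nu_B}$. Letting $\epsilon\downarrow0$ completes the proof. ∎
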